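# A Factorial Speedup for Laplacian Smoothing Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian smoothing stochastic gradient Langevin dynamics (LS-SGLD) preconditions SGLD with a fixed circulant matrix. For a fixed smoothing parameter, its known guarantees differ from those of SGLD by constants: the discretization term is smaller and the mixing term is larger. We show that the actual difference can be factorial in the dimension $d$. We construct a smooth dissipative target that LS-SGLD samples in polynomial time from every starting point, while every sampler that ignores the order of the coordinates needs more than $d!/25^d$ queries. This covers SGLD and its standard diagonally preconditioned, variance-reduced and Hamiltonian variants under any tuning. The separation is optimal up to the constant in the exponent. It is caused by the minibatch noise, and it disappears if the full gradient is used with the same step size. The mechanism can also do harm: on a target uniformly close to a Gaussian, SGLD can be accurate while the error of LS-SGLD is arbitrarily large.

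## 1 Introduction

Bayesian learning requires samples from a density $\pi_f\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_{i=1}^n f_i$ is an average over data. The Langevin dynamics (LD) $\mathrm dY_t=-\nabla f(Y_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$ leaves $\pi_f$ invariant. SGLD (Welling and Teh, 2011) discretizes LD and replaces the gradient by its average $g_k$ over a uniformly random subset of $B$ components.

Building on Osher et al. (2018), Wang, Zou, Gu and Osher (2019) introduced LS-SGLD. Let $L$ be the Laplacian of the $d$-cycle, so that $x^\top Lx=\sum_i(x_{i+1}-x_i)^2$. For $\sigma\ge0$, put $A=I+\sigma L$, $P=A^{-1}$ and $\kappa=1+4\sigma$. At unit temperature the algorithm is

$$X_{k+1}=X_k-\eta Pg_k+\sqrt{2\eta}\,P^{1/2}\xi_k,\qquad \xi_k\sim N(0,I).\tag{1}$$

The case $\sigma=0$ is SGLD. The continuous-time limit of (1), called LS-LD, again leaves $\pi_f$ invariant.

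Wang et al. bound the 2-Wasserstein error of (1) by a discretization term and an ergodicity term. Smoothing multiplies the ingredients of the first by factors in $[\kappa^{-2},1]$. The second decays like $e^{-c_0K\eta/(2\lambda)}$, where $c_0\in[\kappa^{-1},1]$ and $\lambda$ is the logarithmic Sobolev constant of the target. This suggests that smoothing only trades one constant for another. So does the inequality $\kappa^{-1}I\preceq P\preceq I$, which places the spectral gaps of LD and LS-LD within a factor $\kappa$ of each other. We therefore ask: *for a fixed smoothing parameter, how large can the advantage of LS-SGLD be, and is any advantage guaranteed?*

### 1.1 Our Contributions

- We construct a target on which LS-SGLD reaches accuracy $\varepsilon$ in $\mathrm{poly}(d/\varepsilon)$ steps, although $\lambda\ge e^{(d/\varepsilon)^2}$. One target serves a whole range of smoothing parameters and step sizes, and every batch size $B<n$.
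- We prove that on this target every sampler that is equivariant under permutations of the coordinates needs more than $d!/25^d$ queries, even with exact derivatives. For polynomially bounded parameters, no such separation can exceed $\exp(O(d\log d))$.
- We prove that no advantage is guaranteed. An arbitrarily small uniform perturbation of a strongly convex potential leaves SGLD accurate and makes LS-SGLD sample a different, prescribed density.
- We derive both results from an explicit formula for a drift that smoothing creates out of isotropic minibatch noise.

### 1.2 Additional Related Work

Guarantees for SGLD and its variants on non-log-concave targets depend polynomially on an isoperimetric constant (Raginsky et al., 2017; Zou et al., 2021; Kinoshita and Suzuki, 2022), so they cannot detect the speedup proved here. Hird and Livingstone (2023) measure the effect of linear preconditioning through the condition number, which $P$ changes by at most a factor $\kappa$. Pedrotti and Whalley (2026) and Paulin and Whalley (2026) sharpen the Wasserstein bias bounds for the unsmoothed algorithms. We know of no earlier superpolynomial advantage of LS-SGLD over optimally tuned SGLD.

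Several of our ideas come from earlier work. Minibatch noise is known to act as an extra diffusion (Vollmer et al., 2016; Ye et al., 2026). Chaudhari and Soatto (2018) observed that anisotropic noise breaks detailed balance and changes the potential seen by SGD, and Sommer et al. (2026) study the bias it causes in microcanonical samplers. Directed motion out of equilibrium in a periodic potential is the classical ratchet effect (Reimann, 2002), which Pavliotis (2005) analyzes by homogenization. We use the corrector method (Bensoussan et al., 1978) and a synchronous coupling as in Dalalyan and Karagulyan (2019). Kong and Tao (2020) also consider small, rapidly oscillating perturbations, but with steps too large to resolve them. Our steps resolve the oscillations.

Hiding a mode is a standard route to sampling lower bounds (Ge et al., 2018; He and Zhang, 2025). There the mode is hidden from all algorithms, whereas LS-SGLD has to find ours. Lower bounds from equivariance appear in learning theory (Ng, 2004; Li et al., 2021).

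### 1.3 Organization

Section 2 describes the algorithms being compared. Section 3 states the results, Section 4 constructs the targets, and Section 5 concludes. The proofs are in the appendices.

### 1.4 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $e_1,\dots,e_d$ for the standard basis. Coordinate indices are taken modulo $d\ge3$, and $|i-j|_d$ is the distance on the cycle. The law of $X$ is $\mathbb P(X)$, and $\mathcal W_2$ is the 2-Wasserstein distance. Conditional expectation given the past up to step $k$ is $\mathbb E_k$. Constants may change from line to line.

## 2 Algorithms

### 2.1 LS-SGLD with Isotropic Minibatch Noise

Given $f$ and $\omega>0$, all our examples use the $n=2d$ components

$$f(x)+\omega\sqrt d\,x_i,\qquad f(x)-\omega\sqrt d\,x_i,\qquad i=1,\dots,d.\tag{2}$$

The gradient error $\zeta_k=g_k-\nabla f(X_k)$ does not depend on $f$ or on $X_k$, so it carries no information about the target. It has mean zero, norm at most $\omega\sqrt d$, and covariance $\frac{n-B}{B(n-1)}\omega^2I$. One step of (1) therefore has conditional covariance $2\eta D$, where

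$$D=P+\delta P^2,\qquad \delta=\frac{\eta\omega^2}{2}\cdot\frac{n-B}{B(n-1)}.\tag{3}$$

For $\sigma=0$, the extra term raises the temperature equally in all directions. For $\sigma>0$, it gives different Fourier modes different temperatures. The effect on coordinates $i$ and $j$ is governed by

$$J_{ij}=P_{11}(P^2)_{ij}-P_{ij}(P^2)_{11}.$$

**Lemma 1.** If $\sigma=0$, then $J=0$. If $\sigma>0$, then $J_{ij}\ge\kappa^{-3}(\sigma/\kappa)^{|i-j|_d}$ for $i\ne j$, and $\sum_jJ_{ij}|i-j|_d^2\le4\sigma$.

### 2.2 Order-blind Samplers

**Definition 1.** A *sampler with $N$ queries* is a randomized procedure that adaptively chooses at most $N$ points, receives the values and all derivatives of all components there, and outputs a point. It is *order-blind* if:

1. renumbering the components does not change the law of the output;
2. for every permutation matrix $\Gamma$, the output on $(f_i\circ\Gamma^{-1})_i$ has the law of $\Gamma$ times the output on $(f_i)_i$.

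SGLD is order-blind for any schedule of step sizes, batch sizes and temperatures, when started at the origin or from any exchangeable law. The same holds for pSGLD (Li et al., 2016), SVRG-LD and SAGA-LD (Dubey et al., 2016), and the standard Hamiltonian, Metropolis-adjusted and tempered samplers.

## 3 Main Results

We use the three assumptions under which Wang et al. treat non-log-concave targets.

**Assumption 1 (Dissipativeness).** $\langle\nabla f(x),x\rangle\ge m\|x\|^2-b$ for all $x$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3 (Bounded Variance).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le d\omega^2$ for all $x$.

The logarithmic Sobolev constant $\lambda$ is the least number such that $\mathrm{Ent}_{\pi_f}(g^2)\le\lambda\int\|\nabla g\|^2\mathrm d\pi_f$ for all smooth $g$.

Each example has a size parameter $Q$ and a step size $\eta_0$. Its components (2) satisfy Assumptions 1–3 with

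$$m=\tfrac12,\qquad b,\ M,\ \omega,\ \eta_0^{-1}\le Q^C,\qquad \eta_0M^2\le Q^{-1},\qquad \eta_0\omega^2\le Q^{-1}.\tag{4}$$

Thus for large $Q$ the step size is a small multiple of $m/M^2$, as Wang et al. require. The minibatch noise is also much weaker than the injected noise.

### 3.1 Sampling from Nearly Log-concave Densities

**Theorem 1.** For every $\sigma>0$ there is $C$ with the following property. Let $d\ge3$ and $\varepsilon\in(0,1)$, and let $V,W$ be smooth and 1-strongly convex. Suppose that $Q\ge d/\varepsilon$ bounds $\|\nabla V(0)\|$, $\|\nabla^2V\|$, and the derivatives of orders one to four of $V-W$.

Then there are $f,\omega,\eta_0$ satisfying (4), with $\sup|f-V|\le\varepsilon$ and $\mathcal W_2(\pi_f,\pi_V)\le\varepsilon$, such that for $\eta=\eta_0$, $B=1$, $X_0=0$ and all $K\ge Q^C$,

$$\mathcal W_2\big(\mathbb P(X_K^{\rm SGLD}),\pi_f\big)\le\varepsilon,\qquad \mathcal W_2\big(\mathbb P(X_K^{\text{LS-SGLD}}),\pi_W\big)\le\varepsilon.$$

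**Remark 1.** Take $V=\frac12\|x\|^2$ and $W=\frac12\|x-z\|^2$ with $z$ arbitrary. The long-run error of SGLD is at most $\varepsilon$, and that of LS-SGLD is at least $\|z\|-2\varepsilon$. So the smaller discretization term of Wang et al. is a comparison of upper bounds only. It cannot be improved to a comparison of the actual errors, even up to a factor depending on $\sigma$ and $d$.

### 3.2 Sampling from Non-log-concave Densities

We say that a random point *misses* $\pi_f$ if its law is at distance at least $0.9$ from $\pi_f$ in total variation and at least $Q$ in $\mathcal W_2$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Fix $s\ge1$, let $d\ge d_0(s)$ be even, let $\varepsilon\in(0,1)$, and put $Q=d/\varepsilon$. There are $f,\omega,\eta_0$ satisfying (4) for which the following hold.

**(i) LS-SGLD is fast.** For every $\sigma\in[1/s,s]$, $\eta\in[\eta_0/Q,\eta_0]$, $1\le B<n$, $X_0\in\mathbb R^d$ and $K\ge0$,

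$$\mathcal W_2\big(\mathbb P(X_K),\pi_f\big)\le\varepsilon+Q^C(1+\|X_0\|)\,e^{-K\eta/(2\kappa)}.$$

**(ii) Order-blind samplers are slow.** The output of every order-blind sampler with at most $d!/25^d$ queries misses $\pi_f$.

**(iii) The speedup comes from the minibatch noise.** We have $\lambda\ge e^{Q^2}$. If $B=n$, $X_0=0$, $\sigma\in[1/s,s]$ and $\eta\le\eta_0$, then $X_K$ misses $\pi_f$ for every $K\le e^{Q^2}$.

**Remark 2.** In (i), the rate $c_0/\lambda\le e^{-Q^2}$ of the ergodicity term is replaced by $1/\kappa$. The bound holds from every starting point, including the bottom of the trap that makes $\lambda$ large. In (ii), the target is fixed before the sampler is chosen, so hyperparameters may be tuned with full knowledge of $f$.

The following standard grid bound limits any separation of this kind. He and Zhang (2025) prove a sharper version in total variation.

**Proposition 1.** Suppose Assumptions 1 and 2 hold with $m^{-1},b,M,d/\varepsilon\le Q$. An order-blind sampler achieves $\mathcal W_2$ error $\varepsilon$ with $Q^{Cd}$ queries, where $C$ is absolute.

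**Remark 3.** Let all parameters and $1/\varepsilon$ be polynomial in $d$. By Theorem 2 and Proposition 1, the largest possible advantage of LS-SGLD over the best order-blind sampler is $\exp(\Theta(d\log d))$.

## 4 Construction of the Targets

### 4.1 Ripples and the Effective Drift

Let $\mathcal V$ be one of the two sets

$$\mathcal V_+=\{e_i+e_j:i<j\},\qquad \mathcal V_-=\{e_i-e_j:i\text{ odd},\ j\text{ even}\},$$

where the second is used only for even $d$. Given a smooth potential $V$, smooth amplitudes $w_v$ and a small $\tau>0$, define

$$f(x)=V(x)+\tau^2U(x,\tau^{-7}x),\qquad U(x,\theta)=\sum_i\cos\theta_i+\sum_{v\in\mathcal V}w_v(x)\sin\langle v,\theta\rangle.\tag{5}$$

We always take $\eta_0=\tau^{30}$ and $\tau=Q^{-C_1}$, with $C_1$ a large constant.

The ripple $\rho=f-V$ hardly changes the density. Nevertheless, we show that LS-SGLD moves as if $-\nabla f$ were

$$F(x)=-\nabla V(x)\pm\Lambda\sum_{v\in\mathcal V_\pm}c_vw_v(x)\,v,\qquad \Lambda=\frac\delta\tau,\qquad c_v=\frac{v^\top Pv}{v^\top Dv}\cdot\frac{J_{ij}}{4D_{11}^2},\tag{6}$$

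where $v=e_i\pm e_j$. For $\delta\le1$ we have $P\preceq D\preceq2P$, so

$$J_{ij}/32\le c_v\le\kappa^2J_{ij}/4.\tag{7}$$

The additional drift in (6) vanishes if $\sigma=0$ or $B=n$.

### 4.2 The Target of Theorem 1

Use $\mathcal V_+$ and $\omega^2=2\tau/\eta_0$, so that $\Lambda=1$. The identity

$$2e_i=(e_{i-1}+e_i)+(e_i+e_{i+1})-(e_{i-1}+e_{i+1})$$

gives a decomposition $\nabla V-\nabla W=\sum_va_v(x)v$ that involves only pairs with $|i-j|_d\le2$. Set $w_v=a_v/c_v$, with $c_v$ computed for the given $\sigma>0$.

### 4.3 The Target of Theorem 2

Put

$$S=4Q^5,\qquad R=SQ,\qquad r=R\sqrt d/4,\qquad x^*=Rt,\quad t_i=\min(i,d-i)\quad(1\le i\le d).$$

Since $\|t\|^2=(d^3+2d)/12$, we have $dr\le\|x^*\|\le2dr$.

Let $\ell=\lfloor d^{1/5}\rfloor$. Call the indices $1,\ell+1,2\ell+1,\ldots\le d$ *anchors*, and let $\Pi$ be the projection onto these coordinates. Fix a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

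$$
\begin{aligned}
&\psi(x)=\varphi(\|x-x^*\|/r), &&\phi(x)=1-\varphi\big(\|x\|/(dSR)\big),\\
&W(x)=\tfrac12\|x-x^*\|^2, &&V_0(x)=r^2+\|x\|^2+\tfrac S2\|\Pi(x-x^*)\|^2,\\
&V=W+\psi\,(V_0-W), &&w_v(x)=\psi(x)\phi(x)\langle v,x\rangle\quad(v\in\mathcal V_-).
\end{aligned}\tag{8}
$$

Take $\omega^2=2S\tau/\eta_0$. For the step sizes and batch sizes in Theorem 2(i), equation (3) gives

$$Q^2\le S/(Qn^2)\le\Lambda\le S.\tag{9}$$

Almost all the mass of $\pi_f$ lies in the ball $\mathcal B=\{\|x-x^*\|\le2r\}$. Outside this ball, $f$ is unchanged when non-anchor coordinates of equal parity are permuted, which hides $x^*$ from order-blind samplers. The drift (6), however, pulls neighbouring coordinates together. LS-SGLD therefore interpolates between the anchors and arrives in $\mathcal B$.

## 5 Conclusions

For a fixed smoothing parameter, the advantage of LS-SGLD over order-blind samplers can be as large as $\exp(\Theta(d\log d))$, and its error can also exceed that of SGLD by an arbitrary factor. Both effects come from the unequal temperatures that smoothing and minibatching together give the Fourier modes. Our targets are designed for this purpose, they depend on the accuracy, and the polynomial exponents are large. We do not know whether the effect is significant for posteriors met in practice.

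## A Missing Proofs in Sections 2 and 3

**Proof of Lemma 1.** The case $\sigma=0$ is immediate. For $\sigma>0$, let $\mathsf K$ be the transition matrix of the simple random walk on the cycle, and let $\alpha=2\sigma/(1+2\sigma)$. Then $P=(1-\alpha)\sum_{k\ge0}\alpha^k\mathsf K^k$. Keeping one shortest path gives $P_{ij}\ge\kappa^{-1}(\sigma/\kappa)^{|i-j|_d}$.

Up to the factor $1-\alpha$, $P$ is the Green function of a killed walk. That walk reaches $i$ from $l$ with probability $P_{li}/P_{ii}$. Counting only the visits to $j$ made from that time on gives $P_{lj}\ge P_{li}P_{ij}/P_{ii}$. Hence every term in

$$J_{ij}=\sum_lP_{il}\,(P_{ii}P_{lj}-P_{li}P_{ij})$$

is nonnegative. The term $l=j$ is $P_{ij}$ times a $2\times2$ principal minor of $P$, and that minor is at least $\kappa^{-2}$. This proves the lower bound.

Finally, $J_{ij}\le(P^2)_{ij}$, and $P^2$ is the transition matrix of a walk with an independent random number of steps of mean $4\sigma$. Its mean squared displacement is at most $4\sigma$. ∎

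We use the following bound repeatedly (Villani, 2009, Theorem 6.15). For probability measures $\mu,\mu'$ and any point $z$,

$$\mathcal W_2^2(\mu,\mu')\le2\int\|x-z\|^2\,\mathrm d|\mu-\mu'|(x).\tag{10}$$

**Proof of Proposition 1.** Under $\pi_f$, integration by parts gives $(d+2)\mathbb E\|x\|^2=\mathbb E[\|x\|^2\langle x,\nabla f\rangle]$. Hence $\mathbb E\|x\|^4\le((b+d+2)/m)^2$. By (10), conditioning on a cube $[-Q^C,Q^C]^d$ changes $\pi_f$ by at most $\varepsilon/2$ in $\mathcal W_2$.

A minimizer of $f$ has norm at most $\sqrt{b/m}$, so $\|\nabla f\|$ is bounded on the cube by a polynomial in $Q$. Divide the cube into equal cells of side at most $Q^{-C'}$, query their centres, and sample from the resulting piecewise constant density. For large $C'$, (10) bounds the additional error by $\varepsilon/2$. The procedure uses only $f$ and a grid that is invariant under permutations, so it is order-blind. ∎

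## B Proof of Main Theory

From now on $f$ has the form (5), and $W$ is smooth and 1-strongly convex. Let $H$ bound all of the following:

- $d$ and $\kappa$;
- the gradients of $V$ and $W$ at the origin, and their Hessians everywhere;
- the derivatives of orders zero to three of every $w_v$.

We write $y\lesssim y'$ or $y=O(y')$ to mean $\|y\|\le H^Cy'$ with $C$ absolute. We assume that, for a large absolute $C_0$,

$$\tau\le H^{-C_0},\qquad\eta\le\tau^{30},\qquad\eta\omega^2\le2H\tau.\tag{11}$$

In particular $\Lambda\le H$ and $\delta\le1$. Thus $F(0)$ and the Lipschitz constant of $F$ are $O(1)$.

In both constructions we may take $H=Q^C$ with $C$ independent of $\tau$, so (11) holds for large $C_1$. In Section 4.2 this follows from Lemma 1 and (7), and $C$ depends on $\sigma$. In Section 4.3, $C$ is absolute once $d\ge1+4s$. There we fix $C_1$ first and $d_0(s)$ afterwards.

The ripple satisfies

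$$\rho=O(\tau^2),\qquad\nabla\rho=O(\tau^{-5}),\qquad\nabla^2\rho=O(\tau^{-12}).$$

Both constructions also have $\langle\nabla V(x),x\rangle\ge\|x\|^2-O(\|x\|)$. So Assumptions 1–3 hold with $m=\frac12$, $b\lesssim\tau^{-10}$ and $M\lesssim\tau^{-12}$, which proves (4). Moreover, $\int\|x\|^2\mathrm d\pi_V\lesssim1$ because $\int\langle x,\nabla V\rangle\,\mathrm d\pi_V=d$. Since $\mathrm d\pi_f/\mathrm d\pi_V=1+O(\tau^2)$, (10) gives

$$\mathcal W_2(\pi_f,\pi_V)\lesssim\tau.\tag{12}$$

The first lemma makes the effective drift (6) precise.

**Lemma 2.** There is a map $\chi:\mathbb R^d\to\mathbb R^d$ with $\|\chi\|+\|\nabla\chi\|\lesssim\tau$ such that $Z_k=X_k+\chi(X_k)$ satisfies

$$Z_{k+1}=Z_k+\eta PF(Z_k)+\sqrt{2\eta}\,P^{1/2}\xi_k+\eta\,\Xi_k+N_k.\tag{13}$$

Here $\Xi_k$ is a function of $X_k$ with $\|\Xi_k\|\lesssim\tau(1+\|Z_k\|)$, while $\mathbb E_kN_k=0$ and $\mathbb E_k\|N_k\|^2\lesssim\tau\eta$.

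The second lemma turns (13) into a bound that is uniform in time.

**Lemma 3.** Let $h=F+\nabla W$. Suppose that one of the following holds:

(a) $h=0$;

(b) $W=\frac12\|x-x^*\|^2$, $\int(\|y-x^*\|-Q)_+^2\,\mathrm d\pi_W(y)\le\tau^2$, and

$$\langle h(x),x-x^*\rangle\le-Q\|h(x)\|\quad\text{for all }x.\tag{14}$$

Then $\mathcal W_2(\mathbb P(X_K),\pi_W)\lesssim\sqrt\tau+(1+\|X_0\|)e^{-K\eta/(2\kappa)}$ for all $K$.

### B.1 Proof of Theorem 1

For the given $\sigma$, the amplitudes of Section 4.2 give $F=-\nabla W$. For SGLD on the same $f$, we have $J=0$ and hence $F=-\nabla V$. Apply Lemma 3(a) with reference potential $W$ in the first case and $V$ in the second. Together with (12), this proves both bounds once $C_1$, and then $C$, are large enough. ∎

### B.2 Proof of Theorem 2

Here $c_s,C_s>0$ depend only on $s$. For $\xi\sim N(0,I)$ we have $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$. So for large $d$ and all $y\ge d$,

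$$\mathbb E\big[(1+\|\xi\|^2)\mathbf 1\{\|\xi\|\ge y\}\big]\le e^{-y^2/8}.\tag{15}$$

We need two facts about the construction (8).

**Lemma 4.** We have $\mathcal W_2(\pi_f,\pi_W)\lesssim\tau$ and $\pi_f(\|x-x^*\|\le r)\ge0.99$.

**Lemma 5.** If $\sigma\in[1/s,s]$ and (9) holds, then (14) holds.

**Proof of (i).** By (15), the integral in Lemma 3(b) is at most $e^{-Q^2/8}\le\tau^2$. Lemmas 3, 4 and 5 and the triangle inequality give the claim.

For the other two parts, note that a random point misses $\pi_f$ whenever it lies in $\mathcal B$ with probability at most $0.05$. Indeed, by Lemma 4, every coupling with $\pi_f$ must then move mass at least $0.94$ over a distance at least $r\ge2Q$.

**Proof of (ii).** Let $\mathcal G$ be the group of permutations that fix every anchor and preserve the parity of indices. There are at most $2d^{4/5}$ anchors, and $n_1!\,n_2!\ge(n_1+n_2)!/2^{n_1+n_2}$ for all $n_1,n_2$. Therefore

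$$|\mathcal G|\ge d!\,2^{-d}d^{-2d^{4/5}}.$$

Fix a point $x$. If $x\in\Gamma\mathcal B\cap\Gamma'\mathcal B$, then $\|\Gamma t-\Gamma't\|\le4r/R=\sqrt d$. This difference is an integer vector, so its $\ell_1$ norm is at most $d$. There are at most $2^d\binom{2d}d\le8^d$ such vectors. No value occurs more than twice in $t$, so each vector $\Gamma t$ arises from at most $2^{d/2}$ permutations. For $\Gamma$ uniform on $\mathcal G$ and large $d$, it follows that

$$\Pr(x\in\Gamma\mathcal B)\le(16\sqrt2)^d\,d^{2d^{4/5}}/d!\le23^d/d!.$$

Let $f^\circ$ be defined by (5) and (8) with $\psi$ replaced by $1$. It is invariant under $\mathcal G$. Hence $f\circ\Gamma^{-1}=f^\circ$ outside the closed ball $\Gamma\mathcal B$.

Consider an order-blind sampler with $N$ queries, and let $p$ be the probability that its output on $f$ lies in $\mathcal B$. Composing the components (2) with $\Gamma^{-1}$ gives the components (2) of $f\circ\Gamma^{-1}$, up to renumbering. So the output on $f\circ\Gamma^{-1}$ lies in $\Gamma\mathcal B$ with the same probability $p$.

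Run the sampler on $f\circ\Gamma^{-1}$ and on $f^\circ$ with the same randomness. The runs agree until a query falls in $\Gamma\mathcal B$. Thus $p$ is at most the probability that a query or the output of the run on $f^\circ$ lies in $\Gamma\mathcal B$. That run does not depend on $\Gamma$. Averaging over $\Gamma$ gives $p\le(N+1)23^d/d!$, which is at most $0.05$ for $N\le d!/25^d$ and large $d$.

**Proof of (iii).** The quadratic $V_0$ has Hessian $\mathsf H=2I+S\Pi$ and minimizer $\bar x=\frac S{S+2}\Pi x^*$. We have $\|\bar x\|\le Rd^{7/5}$, while $\|x^*\|\ge Rd^{3/2}/4$. For large $d$, the set $\Omega=\{\|x\|\le\|x^*\|/2\}$ therefore contains the ball of radius $2r$ around $\bar x$, and it lies at distance more than $1$ from $\mathcal B$.

On $\Omega$, the density of $\pi_f$ is proportional to that of $N(\bar x,\mathsf H^{-1})$, up to a factor in $[\frac12,2]$. Let $g=1-\varphi(\|x-\bar x\|/r)$. By (15),

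$$\int\|\nabla g\|^2\mathrm d\pi_f\le Ce^{-r^2/8}\int g^2\mathrm d\pi_f.$$

Since $\pi_f(g\ne0)\le0.01$, Jensen's inequality gives $\mathrm{Ent}_{\pi_f}(g^2)\ge\log(100)\int g^2\mathrm d\pi_f$. Hence $\lambda\ge e^{r^2/8}/C\ge e^{Q^2}$.

Now let $B=n$. Then $\Lambda=0$, so $F(z)=-\mathsf H(z-\bar x)$ on $\Omega$. The matrix $\mathsf M=I-\eta P\mathsf H$ is self-adjoint for the $A$-inner product and has spectrum in $[0,1-\eta/\kappa]$. Thus $\|\mathsf M^j\|\le\sqrt\kappa(1-\eta/\kappa)^j$.

Given the past, $N_k'=Z_{k+1}-\mathbb E_kZ_{k+1}$ is a centred $2\sqrt{2\eta}$-Lipschitz function of $\xi_k$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives $\mathbb E_ke^{\langle y,N'_k\rangle}\le e^{4\eta\|y\|^2}$ for all $y$. Put $\Sigma_k=\sum_{j<k}\mathsf M^{k-1-j}N'_j$. Each coordinate of $\Sigma_k$ then has moment generating function at most $e^{4\kappa^2y^2}$, so its absolute value exceeds $R$ with probability at most $2e^{-R^2/(16\kappa^2)}$. As $R=4Q^6$, with probability at least $0.95$ we have $\|\Sigma_k\|\le R\sqrt d$ for all $k\le e^{Q^2}$.

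On this event we show by induction that $Z_k\in\Omega$. This holds for $k=0$, since $\|Z_0\|\le1$. If it holds before step $k$, then (13) gives

$$Z_k-\bar x=\mathsf M^k(Z_0-\bar x)+\eta\sum_{j<k}\mathsf M^{k-1-j}\Xi_j+\Sigma_k.$$

The middle term is $O(\tau)$, so its norm is at most $1$. Hence $\|Z_k\|\le C_sRd^{7/5}\le\|x^*\|/2$. Since $\|X_k-Z_k\|\le1$, the iterates stay outside $\mathcal B$. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma 2

Define $\mathcal Dg=\sum_{i,j}D_{ij}\partial_{\theta_i}\partial_{\theta_j}g$ and $\mathcal Tg=\langle\nabla_\theta U,P\nabla_\theta g\rangle$. Both act componentwise on vector-valued functions. We need the following solution of the cell problem.

**Lemma 6.** There are $\mathbb R^d$-valued functions $\chi_1,\chi_2,\chi_3$ of $(x,\theta)$, with all derivatives of orders zero to three $O(1)$, such that

$$\mathcal D\chi_1=P\nabla_\theta U,\qquad\mathcal D\chi_2=\mathcal T\chi_1,\qquad\mathcal D\chi_3=\mathcal T\chi_2\pm\delta P\sum_{v\in\mathcal V_\pm}c_vw_v(x)v.$$

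**Proof of Lemma 2.** Put $a=\tau^2$, $\nu=\tau^{-7}$ and

$$\chi(x)=\nu^{-1}\sum_{j=1}^3a^j\chi_j(x,\nu x).$$

Then $\nabla^l\chi=O(a\nu^{l-1})$ for $0\le l\le3$.

We expand the next expression by the chain rule. Every term in which a derivative falls on the first argument of $U$ or $\chi_j$ is $O(a)$. Therefore

$$
\begin{aligned}
&-(I+\nabla\chi)P\nabla\rho+\sum_{i,j}D_{ij}\partial_i\partial_j\chi\\
&\quad=\nu\big[a(\mathcal D\chi_1-P\nabla_\theta U)+a^2(\mathcal D\chi_2-\mathcal T\chi_1)+a^3(\mathcal D\chi_3-\mathcal T\chi_2)-a^4\mathcal T\chi_3\big]+O(a)\\
&\quad=P(F+\nabla V)+O(\tau).
\end{aligned}\tag{16}
$$

The last step uses Lemma 6, $a^3\nu\delta=\Lambda$ and $a^4\nu=\tau$.

Given $X_k=x$, write $X_{k+1}=x-\eta P\nabla V(x)+\Delta$, where

$$\Delta=-\eta P\nabla\rho(x)-\eta P\zeta_k+\sqrt{2\eta}P^{1/2}\xi_k.$$

The Lipschitz bound on $\chi$ gives $\chi(X_{k+1})-\chi(x+\Delta)=O(\tau\eta(1+\|x\|))$. By (3) and (11),

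$$\mathbb E_k\Delta=-\eta P\nabla\rho,\qquad\mathbb E_k\Delta\Delta^\top=2\eta D+O(\eta^2\tau^{-10}),\qquad\mathbb E_k\|\Delta\|^3\lesssim\eta^{3/2}.$$

Taylor's formula now yields

$$\mathbb E_k\chi(x+\Delta)-\chi(x)=\eta\Big(-\nabla\chi\,P\nabla\rho+\sum_{i,j}D_{ij}\partial_i\partial_j\chi\Big)+O\big(\eta^2\tau^{-15}+\eta^{3/2}\tau^{-12}\big).$$

The error is $O(\tau\eta)$ because $\eta\le\tau^{30}$. Combining this with (16),

$$\mathbb E_kZ_{k+1}-Z_k=\eta PF(x)+O\big(\tau\eta(1+\|x\|)\big).$$

Since $Z_k-x=O(\tau)$, we may replace $x$ by $Z_k$ on the right. This gives (13) with

$$N_k=-\eta P\zeta_k+\big(\chi(X_{k+1})-\mathbb E_k\chi(X_{k+1})\big).$$

The first term has second moment at most $\eta^2\omega^2d\lesssim\tau\eta$. The second has conditional second moment at most $\sup\|\nabla\chi\|^2\,\mathrm{tr}(2\eta D)\lesssim\tau\eta$. ∎

### C.2 Proof of Lemma 3

Let $\mathrm dY_t=-P\nabla W(Y_t)\mathrm dt+\sqrt2P^{1/2}\mathrm d\mathbf B_t$, with $Y_0\sim\pi_W$ independent of everything else. Couple it to (1) through $\sqrt\eta\,\xi_k=\mathbf B_{(k+1)\eta}-\mathbf B_{k\eta}$. Then $y_k=Y_{k\eta}$ has law $\pi_W$, and $\mathbb E\|y_k\|^2\lesssim1$. Within one step we have $\mathbb E\|Y_t-y_k\|^2\lesssim\eta$. Hence

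$$y_{k+1}=y_k-\eta P\nabla W(y_k)+\sqrt{2\eta}P^{1/2}\xi_k+\eta\,\Xi'_k,\qquad\mathbb E\|\Xi'_k\|^2\lesssim\eta.$$

Put $u_k=Z_k-y_k$ and $\mathcal E_k=\mathbb E\|u_k\|_A^2$. Then $\mathbb E(1+\|Z_k\|)^2\lesssim1+\mathcal E_k$, and

$$u_{k+1}-u_k=-\eta P\big(\nabla W(Z_k)-\nabla W(y_k)\big)+\eta Ph(Z_k)+\eta(\Xi_k-\Xi'_k)+N_k.$$

We bound the contributions of these four terms to $\mathbb E\langle Au_k,u_{k+1}-u_k\rangle$.

- By strong convexity, the first contributes at most $-\eta\mathbb E\|u_k\|^2\le-\eta\mathcal E_k/\kappa$.
- The second vanishes in case (a). In case (b), (14) gives $\langle u_k,h(Z_k)\rangle\le\|h(Z_k)\|(\|y_k-x^*\|-Q)_+$. Since $h(z)=O(1+\|z\|)$, Cauchy–Schwarz bounds the contribution above by $H^C\tau\eta(1+\mathcal E_k)$.
- The third contributes $O((\tau+\sqrt\eta)\eta(1+\mathcal E_k))$.
- The fourth contributes zero, because $\mathbb E_kN_k=0$.

Also $\mathbb E\|u_{k+1}-u_k\|_A^2\lesssim\eta^2(1+\mathcal E_k)+\tau\eta$. For large $C_0$ we conclude that

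$$\mathcal E_{k+1}\le(1-2\eta/\kappa)\mathcal E_k+H^C\tau\eta(1+\mathcal E_k)\le(1-\eta/\kappa)\mathcal E_k+H^C\tau\eta.$$

Thus $\mathcal E_K\le e^{-K\eta/\kappa}\mathcal E_0+\kappa H^C\tau$. The lemma follows from $\mathcal E_0\lesssim(1+\|X_0\|)^2$, $A\succeq I$ and $X_K-Z_K=O(\tau)$. ∎

### C.3 Proof of Lemma 4

Write $u=x-x^*$. On $\mathcal B$ we have $\|x\|\ge(d-2)r\ge\|u\|$, so $V_0\ge W$ and $V\ge W$ there. Moreover $V=W$ for $\|u\|\le r$, and $V\ge r^2+\|x\|^2$ outside $\mathcal B$. Hence

$$|e^{-V}-e^{-W}|\le e^{-W}\mathbf 1\{\|u\|\ge r\}+e^{-r^2-\|x\|^2}.$$

By (15) and $\|x^*\|\le2dr$,

$$(2\pi)^{-d/2}\int(1+\|u\|^2)|e^{-V}-e^{-W}|\,\mathrm dx\le e^{-r^2/8}+(1+d+4d^2r^2)e^{-r^2}\le2e^{-r^2/8}.$$

After normalization, this gives $\int\|u\|^2\mathrm d|\pi_V-\pi_W|\le4(d+1)e^{-r^2/8}\le\tau^2$. The first claim follows from (10) and (12). It implies $\int\|u\|^2\mathrm d\pi_f\le(\sqrt d+1)^2$, and Markov's inequality gives the second claim. ∎

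### C.4 Proof of Lemma 5

Let $G=\sum_{v\in\mathcal V_-}c_vvv^\top$, so that $F=-\nabla V-\Lambda\psi\phi\,Gx$. We first compare $G$ with $L$.

The coefficient $c_{e_i-e_j}$ depends only on $|i-j|_d$, and $d$ is even, so $G$ is circulant. At a frequency $\vartheta\in2\pi\mathbb Z/d$, the eigenvalues of $G$ and $L$ are

$$\sum_{j\text{ even}}c_{e_1-e_j}\big(1-\cos(|j-1|_d\,\vartheta)\big)\qquad\text{and}\qquad2(1-\cos\vartheta).$$

For a lower bound, keep the terms $j=2$ and $j=d$. For an upper bound, use $1-\cos l\vartheta\le l^2(1-\cos\vartheta)$ for integers $l$. Lemma 1 and (7) then give $G\succeq c_sL$ and $\|Gy\|\le C_s\|Ly\|$ for all $y$. The vector $Lt$ has only two nonzero entries, equal to $\pm2$. Therefore $\|G\|\le C_s$ and $\|Gx^*\|\le C_sR$.

Each coordinate of a vector $y$ equals the preceding anchor coordinate plus at most $\ell-1$ consecutive differences. By Cauchy–Schwarz, $\|y\|^2\le\ell^2y^\top(\Pi+L)y$. Since $S\ge\Lambda$, we obtain

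$$S\Pi+\Lambda G\succeq c_s\Lambda\ell^{-2}I.\tag{17}$$

Now write $u=x-x^*$. Differentiating (8) gives

$$h=-(V_0-W)\nabla\psi-\psi T,\qquad T=(I+S\Pi+\Lambda\phi G)u+T_0,\qquad T_0=2x^*+\Lambda\phi Gx^*.$$

For $\|u\|\le r$ we have $h=0$, so assume $\|u\|>r$. The vectors $y$ with $\langle y,u\rangle\le-Q\|y\|$ form a convex cone. It is enough to show that both $-(V_0-W)\nabla\psi$ and $-T$ belong to it.

The vector $\nabla\psi$ is a nonnegative multiple of $u$. It is supported in $\mathcal B$, where $V_0\ge W$. Since $\|u\|\ge Q$, the first vector belongs to the cone.

For the second, (9) gives $\|T_0\|\le Rd^{3/2}+C_s\Lambda R\le C_s\Lambda R$, and hence $\|T\|\le C_sS\|u\|$. There are two cases.

- If $\phi(x)=1$, then (17) and $\ell^{-2}r\ge Rd^{1/10}/4$ give, for large $d$,
$$\langle T,u\rangle\ge\|u\|^2+\Lambda\|u\|\,(c_s\ell^{-2}r-C_sR)\ge\|u\|^2.$$
- If $\phi(x)<1$, then $\|u\|\ge dSR/2$, so for large $d$,
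$$\langle T,u\rangle\ge\|u\|^2-C_sSR\|u\|\ge\tfrac12\|u\|^2.$$

In both cases,

$$\langle T,u\rangle\ge\frac{r}{2C_sS}\|T\|=\frac{Q\sqrt d}{8C_s}\|T\|\ge Q\|T\|$$

for large $d$. ∎

## D Proof of the Lemma in Appendix C

**Proof of Lemma 6.** Fix $x$. Write $E_v=e^{\mathrm i\langle v,\theta\rangle}$ and $U=\sum_v\hat U_vE_v$, where $v$ ranges over the vectors $e_i$, the elements of $\mathcal V$, and their negatives. Abbreviate $P[v]=v^\top Pv$ and $D[v]=v^\top Dv$, and let a bar denote the average over $\theta$.

We have $\mathcal DE_v=-D[v]E_v$, and $D[v]\ge1/\kappa$ for every nonzero integer vector $v$. So $\mathcal D$ is invertible on trigonometric polynomials of mean zero. Put $g_1=\mathcal D^{-1}\nabla_\theta U$. Then

$$g_1=-\sum_v\frac{\mathrm i\hat U_v}{D[v]}\,vE_v,\qquad\mathcal Tg_1=\sum_{v,v'}\frac{\mathrm i\hat U_v\hat U_{v'}\,(v^\top Pv')}{D[v]}\,vE_{v+v'}.$$

The mean of $\mathcal Tg_1$ is zero, because the terms $(v,-v)$ and $(-v,v)$ cancel. We may therefore define

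$$g_2=\mathcal D^{-1}\mathcal Tg_1,\qquad g_3=\mathcal D^{-1}\big(\mathcal Tg_2-\overline{\mathcal Tg_2}\big),\qquad\chi_j=Pg_j.$$

These are real trigonometric polynomials with frequencies of norm at most $3\sqrt2$. Their coefficients are polynomials of degree at most three in the amplitudes $w_v(x)$. The total number of monomials and the size of their coefficients are at most $H^C$. This gives the derivative bounds.

It remains to show that $-\overline{\mathcal Tg_2}=\pm\delta\sum_{v\in\mathcal V_\pm}c_vw_vv$. Since $\overline{\mathcal TE_{-v''}}=\hat U_{v''}P[v'']$,

$$-\overline{\mathcal Tg_2}=\sum_{v+v'+v''=0}\mathrm i\,\hat U_v\hat U_{v'}\hat U_{v''}\cdot\frac{(v^\top Pv')\,P[v'']}{D[v]\,D[v'']}\,v.\tag{18}$$

To list the triples in (18), use the linear functional $\sum_iv_i$ for $\mathcal V_+$, and $\sum_i(-1)^{i+1}v_i$ for $\mathcal V_-$. It has absolute value $1$ on the unit frequencies and $2$ on the others. So a triple with sum zero contains exactly two unit frequencies. It is therefore an ordering of $\{e_i,\pm e_j,-z\}$ for some $z=e_i\pm e_j\in\mathcal V_\pm$, or the negative of such an ordering.

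For $\{e_i,\pm e_j,-z\}$, the Fourier coefficients are $\frac12,\frac12,\frac{\mathrm iw_z}2$. The first factor in (18) is thus $-w_z/8$. The negative triple contributes the same amount, since this factor and the vector $v$ both change sign.

Set

$$p_0=P_{11},\quad p=\pm P_{ij},\quad q_0=D_{11},\quad q=\pm D_{ij},\quad\beta_0=\frac{p_0}{q_0},\quad\beta_1=\frac{p_0+p}{q_0+q}=\frac{P[z]}{D[z]}.$$

We sum the remaining factor in (18) over the six orderings.

- The two orderings that start with $e_i$ give $q_0^{-1}\big(p\beta_1-(p_0+p)\beta_0\big)e_i$.
- The two that start with $\pm e_j$ give the same multiple of $\pm e_j$.
- The two that start with $-z$ give $\beta_0\beta_1z$.

The total is $q_0^{-1}(p_0+p)(\beta_1-\beta_0)z$. Multiplying by $-w_z/4$, the contribution of $z$ to (18) is

$$\frac{(p_0+p)(\beta_0-\beta_1)}{4q_0}\,w_zz=\frac{\beta_1\,(p_0q-pq_0)}{4q_0^2}\,w_zz.$$

Finally, $D=P+\delta P^2$ gives $p_0q-pq_0=\pm\delta J_{ij}$. The contribution is therefore $\pm\delta c_zw_zz$, as required. ∎
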